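# Distributionally Robust Tolls without Full Network Utilization: Affine and Polynomial Latency Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonatomic congestion games, an operator must often fix tolls before random additive disturbances to the travel times are realized. Chiu, Li and Ferguson posed the problem of minimizing the worst-case expected equilibrium latency over a Gelbrich ball of disturbance distributions. They solved a restricted version, with affine latencies, one origin-destination pair, bounded disturbances, and only those tolls that keep every edge in use. We prove that, for affine latencies, a convex program solves the unrestricted problem exactly in every nonatomic congestion game. For polynomial latencies of degree $d$ with nonnegative coefficients, and nonnegative disturbances whose covariance is constrained only from above, the same program yields tolls that are optimal up to the price of anarchy of degree $d-1$. For each $d\ge2$, no polynomial-time algorithm achieves a better factor in general congestion games unless $\mathrm P=\mathrm{NP}$.

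## I. Introduction

Marginal-cost tolls steer selfish users to a system optimum when the latency functions are known [2]. In practice, travel times change from day to day, users react to these changes, and tolls stay fixed. The operator then faces a stochastic bilevel program, in which even the distribution of the disturbances is only estimated.

Chiu, Li and Ferguson [1] modeled this task through distributionally robust optimization. Their goal [1, Sec. III-A] is to minimize, over all nonnegative tolls, the worst expected equilibrium latency over a Gelbrich ball. They note that it is unclear whether this objective is convex. Their main result [1, Thm. 2] gives a convex program under four restrictions:

- the network is acyclic, with one origin-destination pair;
- the latencies are affine and strictly increasing;
- the disturbance stays within a fixed distance of its mean;
- the tolls lie in a polyhedron designed to keep every edge in use.

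Polynomial latencies are left there as an open direction.

Other work treats pricing under a known distribution of road conditions [3], deterministic model errors [4], users who hedge against uncertain costs [5], and local methods for uncertain demand [6]. Unknown offsets in affine latencies also arise in information design [7]. To our knowledge, none of these works solves the unrestricted problem of [1].

We make three contributions. First, for affine latencies we solve the unrestricted Gelbrich problem exactly, on any network and for any number of origin-destination pairs (Thm. 1). The result extends to concave latencies $\ell$ for which $x\ell(x)$ is convex. On the objective of [1], our tolls are never worse than the tolls of [1] (Cor. 1), and they can be better by an unbounded factor (Sec. V).

Second, we treat polynomial latencies of degree $d$ with nonnegative coefficients, under nonnegative disturbances and a one-sided covariance constraint. We obtain tolls within a factor $\rho_d$ of optimal, where $\rho_d$ is the price of anarchy of degree $d-1$ (Thm. 2).

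Third, we prove that for $d\ge 2$ this factor is the best achievable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Thm. 3). This holds for general congestion games, and for acyclic networks in which some zero-latency edges cannot be tolled.

Several ingredients are borrowed. Our upper bounds use the variational-inequality method from the price of anarchy literature [8], [9]. The use of a point mass as a worst-case distribution under cost uncertainty follows [10]. Our reduction uses a known correspondence between independent sets and induced matchings (see [11]). Tolls that match a hardness threshold were obtained for deterministic atomic games in [12].

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities are componentwise, and $\preceq$ is the semidefinite order.

## II. Problem Setup

### A. Network Structure

A congestion game has a finite edge set $E$ and finitely many user populations. Each population has a positive demand and a nonempty family of *paths*, which are nonempty subsets of $E$. In a *network* game, these are the simple directed paths from the population's origin to its destination.

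A path flow splits each demand among the corresponding paths. The resulting edge flows form a polytope $F\subseteq\mathbb R^E_{\ge0}$.

### B. Selfish Routing and Tolls

Each edge $e$ has a continuous, nondecreasing latency function $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, a disturbance $\alpha_e\in\mathbb R$, and a toll $\tau_e\ge0$. The operator fixes $\tau$, and the users then observe $\alpha$.

A flow is a *Nash equilibrium* if every population uses only its cheapest paths under the edge costs $\ell_e(f_e)+\alpha_e+\tau_e$. Equivalently, its edge flow $f$ satisfies
$$
(\ell(f)+\alpha+\tau)^\top(q-f)\ge0\qquad\text{for all }q\in F. \tag{1}
$$
Equilibria exist, since they are the minimizers of the potential $\sum_e\int_0^{f_e}(\ell_e(w)+\alpha_e+\tau_e)\,dw$ [2].

As in [1], the system-wide latency and its worst value at equilibrium are
$$
L(f;\alpha):=\sum_{e\in E}f_e\big(\ell_e(f_e)+\alpha_e\big),\qquad
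g(\alpha,\tau):=\max\{L(f;\alpha): f\in F\text{ satisfies (1)}\}.
$$
Since $F$ is compact, $g(\cdot,\tau)$ is upper semicontinuous and grows at most linearly in absolute value. It is therefore integrable under every distribution with a finite mean.

### C. Modeling Distributional Uncertainty

Let $\hat\theta$ and $\hat\Sigma\succeq0$ be the nominal mean and covariance, and let $\epsilon\ge0$. The *Gelbrich ball* $\mathrm{GB}_\epsilon$ consists of all distributions on $\mathbb R^E$ whose mean $\theta$ and covariance $\Sigma$ satisfy
$$
\|\theta-\hat\theta\|^2+\operatorname{tr}\!\big(\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big)\le\epsilon^2. \tag{2}
$$
The trace term is nonnegative and vanishes at $\Sigma=\hat\Sigma$. The set $\mathrm{GB}_\epsilon$ contains the 2-Wasserstein ball of radius $\epsilon$ around any distribution with the nominal moments [13].

Our multiplicative guarantees require nonnegative travel times. For $\hat\theta\ge0$, we therefore also consider the set $\mathrm{GB}^+_\epsilon$ of distributions $\mu$ on $\mathbb R^E_{\ge0}$ whose mean $\theta$ satisfies (2) for some $\Sigma\succeq\operatorname{Cov}(\mu)$. Here the covariance is constrained only from above, in the spirit of [14].

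## III. Preliminaries and Assumptions

### A. Key Assumptions and Consequences

Let $\mathcal A$ be the ambiguity set, that is, the set of disturbance distributions against which the operator hedges.

**Assumption 1 (Convex Edge Costs).** For each $e\in E$, the function $x\mapsto x\ell_e(x)$ is convex.

This holds for all polynomials with nonnegative coefficients.

**Assumption 2 (Ambiguity Set).** There is a nonempty compact convex set $\Theta\subseteq\mathbb R^E$ such that every $\mu\in\mathcal A$ has its mean in $\Theta$, and
$$
\inf_{\mu\in\mathcal A}\mathbb E_{\alpha\sim\mu}\|\alpha-\theta\|=0\qquad\text{for every }\theta\in\Theta.
$$

Both sets of Sec. II-C have this property, whatever the radius and the nominal covariance.

**Proposition 1.** *The sets $\mathrm{GB}_\epsilon$ and $\mathrm{GB}^+_\epsilon$ satisfy Assumption 2. In both cases, for all $q\ge0$,*
$$
\max_{\theta\in\Theta}\theta^\top q=\hat\theta^\top q+\epsilon\|q\|. \tag{3}
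$$

*Proof.* For $\mathrm{GB}_\epsilon$, let $\Theta$ be the ball of radius $\epsilon$ around $\hat\theta$. It contains all means, by (2). Given $\theta\in\Theta$ and $p\in(0,1)$, consider the Gaussian mixture
$$
\mu_{\theta,p}:=(1-p)\,\mathcal N(\theta,p\hat\Sigma)+p\,\mathcal N\Big(\theta,\tfrac{1-p+p^2}{p}\hat\Sigma\Big). \tag{4}
$$
It has mean $\theta$ and covariance $\hat\Sigma$, so it lies in $\mathrm{GB}_\epsilon$. Applying the Cauchy-Schwarz inequality to each component gives $\mathbb E\|\alpha-\theta\|\le2(p\operatorname{tr}\hat\Sigma)^{1/2}$, which tends to $0$ with $p$.

For $\mathrm{GB}^+_\epsilon$, let $\Theta$ be the nonnegative part of the same ball. The point mass at any $\theta\in\Theta$ lies in $\mathrm{GB}^+_\epsilon$, with $\Sigma=\hat\Sigma$.

In both cases, for $q\ne0$, the maximum in (3) is attained at $\hat\theta+\epsilon q/\|q\|\in\Theta$. ∎

### B. Problem Statement

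We study the distributionally robust toll design problem
$$
\mathrm{OPT}:=\inf_{\tau\ge0}W(\tau),\qquad W(\tau):=\sup_{\mu\in\mathcal A}\mathbb E_{\alpha\sim\mu}[g(\alpha,\tau)]. \tag{5}
$$
For $\mathcal A=\mathrm{GB}_\epsilon$, this is the unrestricted problem of [1, Sec. III-A].

We relate (5) to the following program over flows, which is convex under Assumption 1:
$$
V:=\min_{q\in F}J(q),\qquad J(q):=\max_{\theta\in\Theta}L(q;\theta). \tag{6}
$$
Throughout, $q^\star$ denotes any minimizer of (6). For $\mathrm{GB}_\epsilon$ and $\mathrm{GB}_\epsilon^+$, Prop. 1 gives
$$
J(q)=\sum_{e\in E}q_e\ell_e(q_e)+\hat\theta^\top q+\epsilon\|q\|. \tag{7}
$$

**Remark 1.** Suppose the latencies are polynomials of fixed degree with nonnegative coefficients, and all data are rational. The ellipsoid method [15] then minimizes (7) to additive accuracy $\xi$, in time polynomial in the input size and $\log(1/\xi)$, when the paths are listed explicitly. The same holds, using one arc flow per population, for networks that are acyclic or have $\hat\theta\ge0$. In the latter case $J$ is nondecreasing on $\mathbb R^E_{\ge 0}$, so circulations can be deleted. For affine latencies, minimizing (7) is a second-order cone program.

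## IV. Main Results

We first bound the equilibrium latency from both sides (Sec. IV-A). These bounds give optimal tolls for affine and concave latencies (Sec. IV-B) and approximately optimal tolls for polynomial latencies (Sec. IV-C). We then prove that the approximation factor is tight (Sec. IV-D).

### A. Bounds on the Equilibrium Latency

**Lemma 1 (Lower Bound).** *Under Assumptions 1 and 2, there is $\theta^\star\in\Theta$ such that*
$$
V=L(q^\star;\theta^\star)=\min_{f\in F}L(f;\theta^\star). \tag{8}
$$
*Moreover, $W(\tau)\ge V$ for all $\tau\ge0$.*

*Proof.* The function $L$ is continuous, convex in $f$ and affine in $\theta$. The sets $F$ and $\Theta$ are compact and convex. By the minimax theorem [16], $q^\star$ belongs to a saddle point $(q^\star,\theta^\star)$, which gives (8).

Let $R:=\max_{f\in F}\|f\|$. For all $\alpha$ and $\tau$,
$$
g(\alpha,\tau)\ge\min_{f\in F}L(f;\alpha)\ge V-R\|\alpha-\theta^\star\|. \tag{9}
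$$
Take expectations and apply Assumption 2 at $\theta^\star$. ∎

The approach of [1] rests on a closed-form expression for the equilibrium, which is why it needs every edge to be used. We instead compare the equilibrium with a fixed reference flow.

**Lemma 2 (Comparison with a Reference Flow).** *If $f$ is an equilibrium for $(\alpha,\tau)$ and $q\in F$, then*
$$
L(f;\alpha)\le L(q;\alpha)+\sum_{e\in E}\Big[q_e\big(\ell_e(f_e)-\ell_e(q_e)\big)-\tau_e(f_e-q_e)\Big]. \tag{10}
$$

*Proof.* By (1), $L(f;\alpha)\le(\ell(f)+\alpha)^\top q-\tau^\top(f-q)$. The first term on the right equals $L(q;\alpha)+q^\top(\ell(f)-\ell(q))$. ∎

The disturbance does not appear explicitly in the sum in (10). One toll vector can therefore control this sum for all disturbances at once.

### B. Characterization of Optimal Tolls for Affine and Concave Latencies

For concave latencies and $q\in F$, define the marginal-cost toll $\tau^{\rm mc}_e(q):=q_e\ell_e'(q_e)$. Here $\ell_e'$ is the right derivative, and the toll is $0$ if $q_e=0$.

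**Theorem 1.** *Suppose Assumptions 1 and 2 hold and every $\ell_e$ is concave (for example, affine). Then*
$$
g(\alpha,\tau^{\rm mc}(q))\le L(q;\alpha)\qquad\text{for all }q\in F,\ \alpha\in\mathbb R^E. \tag{11}
$$
*Consequently $\mathrm{OPT}=V$, and $\tau^\star:=\tau^{\rm mc}(q^\star)$ is an optimal solution of (5).*

*In particular, for $\mathcal A=\mathrm{GB}_\epsilon$ with any $\hat\theta$, $\hat\Sigma$ and $\epsilon$, optimal tolls are obtained by minimizing (7) over $F$. The worst case is approached by the distributions $\mu_{\theta^\star,p}$ as $p\to0$, where $\theta^\star=\hat\theta+\epsilon q^\star/\|q^\star\|$.*

*Proof.* Apply Lemma 2 with $\tau=\tau^{\rm mc}(q)\ge0$. If $q_e=0$, the summand of edge $e$ vanishes. If $q_e>0$, it equals
$$
q_e\big[\ell_e(f_e)-\ell_e(q_e)-\ell_e'(q_e)(f_e-q_e)\big],
$$
which is nonpositive by concavity. This proves (11).

Now let $\mu\in\mathcal A$ have mean $\theta$. Since $L(q;\cdot)$ is affine, (11) gives
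$$
\mathbb E_\mu[g(\alpha,\tau^{\rm mc}(q))]\le L(q;\theta)\le J(q).
$$
Hence $W(\tau^\star)\le V$, while Lemma 1 gives $\mathrm{OPT}\ge V$.

For the Gelbrich ball, (8) shows that $\theta^\star$ maximizes $\theta^\top q^\star$ over $\Theta$. Since $q^\star\ne0$, this determines $\theta^\star$ as stated. By (9) and the proof of Prop. 1, the expected latency under $\mu_{\theta^\star,p}$ tends to $V$. ∎

**Remark 2.** The proof gives $W(\tau^{\rm mc}(q))\le J(q)$ for every $q\in F$. An approximate minimizer of (6) therefore yields tolls with no larger error. Also, (9) holds even if $\tau$ depends on $\alpha$. In the setting of Thm. 1, observing the disturbance before setting the tolls does not improve the worst-case value.

We next compare $\tau^\star$ with the tolls of [1]. Let $\mathcal M(\delta)$ be the set of distributions supported within distance $\delta$ of their mean. The problem solved in [1, Thm. 2] uses the ambiguity set $\mathrm{GB}_\epsilon\cap\mathcal M(\delta)$, and it confines the tolls to a polyhedron $\mathcal T(\epsilon,\delta)$. The proofs of [1, Lemma 2 and Thm. 1] show that, for $\tau\in\mathcal T(\epsilon,\delta)$, the function $g(\cdot,\tau)$ is affine on the ball $\|\alpha-\hat\theta\|\le\epsilon+\delta$.

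**Corollary 1.** *Let each $\ell_e$ be affine with slope $\beta_e>0$, and let $V$ and $\tau^\star$ be computed from (7). Let $\hat\mu$ have mean $\hat\theta$ and covariance $\hat\Sigma$. Suppose $\mathcal A'\subseteq\mathrm{GB}_\epsilon$ contains all translates of $\hat\mu$ by vectors of norm at most $\epsilon$, and let $W'$ be the objective in (5) for $\mathcal A'$. Then*
$$
W'(\tau^\star)\le V\le\inf_{\tau\ge0}W'(\tau)+\sum_{e\in E}\frac{\hat\Sigma_{ee}}{4\beta_e}.
$$
*In the setting of [1, Thm. 2], with $\hat\mu\in\mathcal M(\delta)$ and $\mathcal A'=\mathrm{GB}_\epsilon\cap\mathcal M(\delta)$, we also have $W'(\tau^\star)\le W'(\tau)$ for every $\tau\in\mathcal T(\epsilon,\delta)$.*

The first claim applies, in particular, to the 2-Wasserstein ball of radius $\epsilon$ around $\hat\mu$.

*Proof.* Thm. 1 gives $W'(\tau^\star)\le V$. Let $\alpha=\theta^\star+\omega$ follow the translate of $\hat\mu$ with mean $\theta^\star$. By (8), $q^\star$ minimizes the quadratic $L(\cdot;\theta^\star)$ over $F$. Hence, for all $f\in F$,
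$$
L(f;\alpha)\ge V+\sum_e\beta_e(f_e-q^\star_e)^2+\omega^\top f\ge V+\omega^\top q^\star-\sum_e\frac{\omega_e^2}{4\beta_e}.
$$
Taking expectations proves the first claim.

For $\tau\in\mathcal T(\epsilon,\delta)$, the function $g(\cdot,\tau)$ is affine on a ball containing the support of this translate. Thus $W'(\tau)\ge g(\theta^\star,\tau)\ge V$, by (9). ∎

### C. Approximately Optimal Tolls for Polynomial Latencies

For an integer $d\ge1$, define
$$
\gamma_d:=\max_{y\in[0,1]}(y-y^d),\qquad\rho_d:=\frac1{1-\gamma_d}.
$$
Then $\rho_1=1$. For $d\ge2$ we have $\gamma_d=(d-1)d^{-d/(d-1)}$, so $\rho_d$ is the price of anarchy for polynomials of degree $d-1$ [8]. For instance, $\rho_2=4/3$, $\rho_3\approx1.626$ and $\rho_4\approx1.896$. Without tolls, the bound of [8] gives the factor $\rho_{d+1}$ in the setting below.

We charge each edge the congestion delay of the reference flow:
$$
\tau^{\rm del}_e(q):=\ell_e(q_e)-\ell_e(0).
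$$
For affine latencies, this coincides with $\tau^{\rm mc}(q)$.

**Theorem 2.** *Let every $\ell_e$ be a polynomial of degree at most $d$ with nonnegative coefficients. Let $\mathcal A$ satisfy Assumption 2 and consist of distributions on $\mathbb R^E_{\ge0}$ (for example, $\mathcal A=\mathrm{GB}^+_\epsilon$). Then $W(\tau^{\rm del}(q))\le\rho_dJ(q)$ for all $q\in F$. In particular,*
$$
V\le\mathrm{OPT}\le W(\tau^{\rm del}(q^\star))\le\rho_dV.
$$

*Proof.* Let $\alpha\ge0$, and let $f$ be an equilibrium for $(\alpha,\tau^{\rm del}(q))$. Write $\bar\ell_e:=\ell_e-\ell_e(0)$. The summand of edge $e$ in (10) equals $q_e\bar\ell_e(f_e)-f_e\bar\ell_e(q_e)$.

This vanishes if $f_e=0$. Otherwise put $y=q_e/f_e$. For each $k\in[d]$,
$$
q_ef_e^k-f_eq_e^k=(y-y^k)f_e^{k+1}\le\gamma_df_e^{k+1}.
$$
Indeed, $y-y^k\le y-y^d$ for $y\le1$, and $y-y^k\le0$ for $y>1$.

Summing over the monomials of $\bar\ell_e$, the summand is at most $\gamma_df_e\bar\ell_e(f_e)\le\gamma_df_e(\ell_e(f_e)+\alpha_e)$. Lemma 2 now gives
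$$
(1-\gamma_d)L(f;\alpha)\le L(q;\alpha).
$$
Taking expectations yields $W(\tau^{\rm del}(q))\le\rho_dJ(q)$. Lemma 1 gives $V\le\mathrm{OPT}$. ∎

### D. Optimality of the Approximation Factor

**Theorem 3.** *Fix an integer $d\ge2$ and a number $r\in[1,\rho_d)$. Consider instances with rational data in which every latency is $0$ or $x^d$, the ambiguity set is $\mathrm{GB}^+_\epsilon$, and $\hat\Sigma$ is a multiple of the identity.*

*(a) There is such an instance on parallel edges, with one origin-destination pair, in which $\mathrm{OPT}>rV$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns tolls with $W(\tau)\le r\cdot\mathrm{OPT}$. This holds for each of the following classes:*

1. *congestion games with explicitly listed paths, in which every edge may be tolled;*
2. *acyclic networks with several origin-destination pairs, in which a given set of zero-latency edges must remain toll-free (with $\mathrm{OPT}$ taken over such tolls).*

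The tolls $\tau^{\rm del}(q)$ vanish on zero-latency edges. By Thm. 2 and Remark 1, the factor $\rho_d$ is therefore attained in both classes, up to an arbitrarily small additive error.

The proof uses four lemmas. The first two show that a harmful disturbance distribution exists whenever users can be shifted freely among their cheapest paths. The last two construct games in which preventing this requires coloring a graph.

*Constants.* Choose a rational $y\in(0,1)$ with $(1-y+y^d)^{-1}>r$, and set
$$
M:=y^{-d},\qquad m:=(1-y)M.
$$
Then $M>r(1+m)$.

The function $\varphi(z):=z^{1/d}-mz^{1/d-1}$ is concave and strictly increasing on $(0,\infty)$, and $\varphi(M)=1$. Define
$$
\kappa:=1/\varphi'(M)>0,\qquad\lambda(x):=M+\kappa(x-1).
$$
The numbers $M$, $m$ and $\kappa$ are rational.

Since $d\ge2$, there is a positive integer $C$ such that $\lambda(x)\le C$ whenever $x\ge0$ and $\lambda(x)\ge x^d$. Finally, choose an integer $t\ge2$ with
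$$
(1-1/t)\,M>r\,(1+m+4C/t). \tag{12}
$$
All of these constants depend only on $d$ and $r$.

*Road games.* For a positive integer $n$, put $N:=n^2t^2$. Let $\pi$ be the piecewise linear interpolant of $x^d$ on $[0,N]$ with mesh $1/\lceil dN^{d-1}/m\rceil$. Since $x^d$ is convex and $dN^{d-1}$-Lipschitz on this interval,
$$
x^d\le\pi(x)\le x^d+m.
$$
Define
$$
\zeta(x):=\max\{\lambda(x),\pi(x)\},\qquad D:=\zeta(N)+t(m+C).
$$
The function $\zeta$ is continuous, nondecreasing and piecewise affine. It has polynomially many pieces, all with rational data.

A *road game of order $n$* is an instance with the following properties:

- There are $N$ edges, called *roads*, with latency $x^d$ and nominal mean $m$.
- Every other edge has latency $0$ and nominal mean $0$.
- Every path contains exactly one road, and the total demand is $N$.
- The ambiguity set is $\mathrm{GB}_\epsilon^+$, with $\epsilon=2Cn$ and $\hat\Sigma=ND^2I$.

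Given tolls $\tau$, the *auxiliary game* has the same tolls, no disturbances, and latency $\zeta$ on every road. For an equilibrium of the auxiliary game, let $x_j$ be the load of road $j$, and put
$$
z_j:=\zeta(x_j),\qquad u_j:=z_j^{1/d}.
$$
Note that $x_j\le u_j$. We call a path *tight* if it is cheapest for its population in this equilibrium.

**Lemma 3.** *Let $x\in[0,N]$, $z=\zeta(x)$ and $u=z^{1/d}$. If a random variable $X\in[0,u]$ has mean $x$, then*
$$
\mathbb E[z-X^d]\le m+C\,\mathbb P(0<X<u).
$$

*Proof.* If $z\le x^d+m$, the claim follows from Jensen's inequality.

Otherwise $z>\pi(x)$, so $z=\lambda(x)>x^d$ and $0<z\le C$. By concavity,
$$
\varphi(z)\le1+\varphi'(M)(z-M)=x.
$$
Multiplying by $u^{d-1}$ gives $z-u^{d-1}x\le m$. Therefore
$$
\mathbb E[z-X^d]\le m+\mathbb E[u^{d-1}X-X^d].
$$
The last integrand vanishes when $X\in\{0,u\}$, and it is at most $u^d=z\le C$ otherwise. ∎

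**Lemma 4 (A Harmful Distribution).** *Fix a road game of order $n$, tolls $\tau\ge0$, and an equilibrium of the auxiliary game. Suppose a random feasible flow takes finitely many values and uses only tight paths. Suppose its road loads satisfy $X_j\le u_j$ and $\mathbb E[X_j]=x_j$ for all $j$. If every realization has at most $2n^2$ roads with $0<X_j<u_j$, then*
$$
W(\tau)\ge(1-1/t)MN.
$$

*Proof.* Define a random disturbance $\alpha^0\ge0$ by $\alpha^0_j:=z_j-X_j^d$ on roads and $\alpha_e^0:=0$ elsewhere. Under $\alpha^0$ and the corresponding flow, every edge costs exactly what it costs in the auxiliary equilibrium. The flow uses only tight paths, so it is an equilibrium for $(\alpha^0,\tau)$. Its system-wide latency is $\sum_jX_jz_j$. Since $\sum_jx_j=N$,
$$
\mathbb E[g(\alpha^0,\tau)]\ge\sum_jx_j\lambda(x_j)=MN+\kappa\sum_j(x_j-1)^2\ge MN. \tag{13}
$$

It remains to adjust the mean. Let $p_j:=\mathbb P(0<X_j<u_j)$. Put $\theta_j:=m+Cp_j$ on roads and $\theta_e:=0$ elsewhere. Lemma 3 gives $\mathbb E[\alpha^0]\le\theta$. Moreover,
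$$
\|\theta-\hat\theta\|^2\le C^2\sum_jp_j\le2C^2n^2\le\epsilon^2.
$$

Let $\alpha$ equal $\alpha^0$ with probability $1-1/t$. Otherwise, let it equal the fixed vector
$$
t\theta-(t-1)\mathbb E[\alpha^0]\ge0.
$$
Then $\alpha$ has mean $\theta$. It has at most $N$ nonzero entries, all in $[0,D]$, so its covariance is at most $ND^2I=\hat\Sigma$. Its distribution therefore lies in $\mathrm{GB}^+_\epsilon$. Since $g\ge0$ for nonnegative disturbances, the claim follows from (13). ∎

*The reduction.* Let $G$ be a simple graph on $[n]$, and let $K\in[n]$. Make $nt^2$ *copies* of each vertex, giving $N$ copies in total. For each copy $i$, create:

- a population $i$ with unit demand;
- a road $e_i$, also referred to as road $i$;
- zero-latency edges $a_{ic}$ and $b_{ic}$ for each color $c\in[K]$.

The paths of population $i$ are
$$
P(i,c,j):=\{a_{ic},b_{jc},e_j\},\qquad c\in[K],
$$
where either $j=i$, or $i$ and $j$ are copies of adjacent vertices. We call $P(i,c,i)$ a *home path*. This defines a road game $\mathcal G(G,K)$ of order $n$ in class 1.

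For class 2, introduce an origin and a destination for each population, and a hub for each color. The roads are disjoint arcs on new nodes. Let $a_{ic}$ run from origin $i$ to hub $c$, and let $b_{jc}$ run from hub $c$ to the tail of $e_j$. Add a toll-free, zero-latency *connector* from the head of $e_j$ to destination $i$ whenever population $i$ may use road $j$.

This network is acyclic. The paths of population $i$ are exactly the paths $P(i,c,j)$, each followed by its connector. The next two lemmas apply to both versions.

**Lemma 5.** *If $G$ is $K$-colorable, then $\mathrm{OPT}\le N(1+m+4C/t)$ in $\mathcal G(G,K)$.*

*Proof.* Fix a proper coloring, and let $c(i)$ be the color of the vertex of copy $i$. Let $q$ route each population $i$ along its *designated* path $P(i,c(i),i)$. Place the toll $dN^{d-1}$ on $a_{ic}$ and $b_{ic}$ whenever $c\ne c(i)$, and no toll elsewhere. Then $\tau^\top q=0$.

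Every non-designated path $P(i,c,j)$ contains a tolled edge. If $c\ne c(i)$, that edge is $a_{ic}$. If $c=c(i)$ and $j\ne i$, then $c(j)\ne c$, and that edge is $b_{jc}$.

Let $f$ be an equilibrium for any $\alpha$, and let $s$ be its total flow on non-designated paths. Then $\tau^\top f\ge dN^{d-1}s$. Each road carries at most one unit of designated flow and at most $N$ units in total, so
$$
q^\top(\ell(f)-\ell(q))=\sum_j(f_{e_j}^d-1)\le dN^{d-1}\sum_j\max\{f_{e_j}-1,0\}\le dN^{d-1}s.
$$
By Lemma 2, $g(\alpha,\tau)\le L(q;\alpha)$ for all $\alpha$.

The vector $q$ has at most $4N$ nonzero entries, all equal to $1$. Hence
$$
W(\tau)\le J(q)\le N(1+m)+2\epsilon\sqrt N=N(1+m+4C/t).\qquad∎
$$

**Lemma 6.** *Given rational tolls $\tau$ for $\mathcal G(G,K)$, one can compute in polynomial time independent sets $U_1,\dots,U_K$ of $G$ with the following property. If their union $U$ satisfies $|U|\le n/t^2$, then $W(\tau)\ge(1-1/t)MN$.*

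*Proof.* *Step 1: The independent sets.* Compute an equilibrium path flow of the auxiliary game by minimizing its potential. With one variable for each road and each affine piece of $\zeta$, this is a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time [17].

Next, consider all path flows with the same loads on the roads and on the edges $a_{ic}$ and $b_{ic}$. They have the same potential, so they are also equilibria and use only tight paths. By linear programming, choose among them a flow $h$ with the least total flow on home paths.

Let $U_c$ be the set of vertices that have a copy $i$ for which $h$ uses $P(i,c,i)$. Suppose $U_c$ contained two adjacent vertices, with such copies $i$ and $j$. Move a small amount of flow from $P(i,c,i)$ to $P(i,c,j)$, and the same amount from $P(j,c,j)$ to $P(j,c,i)$. This preserves the loads above and reduces the flow on home paths, a contradiction. Hence $U_c$ is independent.

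*Step 2: Groups of interchangeable paths.* For a vertex $v$ and a color $c$, the *group* $(v,c)$ consists of the flow that copies of $v$ send along non-home paths of color $c$ under $h$. Let $s_{vc}$ be its total amount. Let $I_{vc}$ be the set of populations that contribute to it, and let $S_{vc}$ be the set of roads it uses. Discard groups with $s_{vc}=0$.

We claim that $P(i,c,j)$ is a tight path for all $i\in I_{vc}$ and $j\in S_{vc}$. All copies of $v$ have access to the same set of non-home roads. The auxiliary cost of $P(i,c,j)$ is
$$
\tau_{a_{ic}}+\big(\tau_{b_{jc}}+\tau_{e_j}+z_j\big),
$$
and the bracket does not depend on $i$. Since $h$ uses only tight paths, every $j\in S_{vc}$ minimizes the bracket over this common set of roads. The bracket is thus constant on $S_{vc}$. Each $i\in I_{vc}$ has a tight path $P(i,c,j')$ with $j'\in S_{vc}$, and the claim follows.

*Step 3: Redistributing the groups.* Let $o_j$ be the home-path flow of $h$ on road $j$. Let $Q$ be the polytope of all vectors $w=(w_{vcj})\ge0$, indexed by groups $(v,c)$ and roads $j\in S_{vc}$, such that
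$$
\sum_{j\in S_{vc}}w_{vcj}=s_{vc}\ \ \text{for every group},\qquad
X_j(w):=o_j+\sum_{(v,c):\,j\in S_{vc}}w_{vcj}\le u_j\ \ \text{for every road}.
$$

Each $w\in Q$ is realized by a feasible flow with road loads $X_j(w)$. To obtain it, keep the home-path flows of $h$, and let each $i\in I_{vc}$ split its contribution to the group $(v,c)$ in the proportions $w_{vcj}/s_{vc}$. By Step 2, this flow uses only tight paths.

The flow $h$ defines a point $\bar w\in Q$ with $X_j(\bar w)=x_j$. Write $\bar w$ as the mean of a random extreme point $w$ of $Q$. Then $\mathbb E[X_j(w)]=x_j$.

At an extreme point, each group has at most one road $j$ with $w_{vcj}>0$ and $X_j(w)<u_j$. If it had two, flow could be shifted between them in both directions within $Q$. Hence at most $nK\le n^2$ roads with $o_j=0$ satisfy $0<X_j(w)<u_j$.

If $|U|\le n/t^2$, then at most $nt^2|U|\le n^2$ roads have $o_j>0$. Lemma 4 then applies and gives the claim. ∎

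*Proof of Thm. 3.* (a) Take the road game of order $1$ that consists of $N=t^2$ parallel roads and one population. Fix any $\tau\ge0$ and an auxiliary equilibrium with loads $x$.

Consider the polytope of load vectors $X$ that vanish on non-tight roads and satisfy $0\le X\le u$ and $\sum_jX_j=N$. It contains $x$. Each of its extreme points has at most one coordinate with $0<X_j<u_j$. Writing $x$ as the mean of a random extreme point, Lemma 4 gives $W(\tau)\ge(1-1/t)MN$.

On the other hand, the flow with one unit on every road shows that $V\le N(1+m+2C/t)$. By (12), $\mathrm{OPT}>rV$.

(b) Suppose such an algorithm exists for either class. Let $G$ be $K$-colorable, and run the algorithm on $\mathcal G(G,K)$, which has polynomial size. By Lemma 5 and (12), the returned tolls satisfy
$$
W(\tau)<(1-1/t)MN.
$$
Lemma 6 then produces $K$ independent sets that cover more than a $1/t^2$ fraction of the vertices.

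Give these sets new colors, delete their vertices, and repeat on the remaining graph. If fewer than $K$ vertices remain, color them individually. After at most $\lceil t^2\ln n\rceil+1$ rounds, $G$ is properly colored with $O(K\log n)$ colors.

For an arbitrary graph $G$, run this procedure for every $K\in[n]$, with this limit on the number of rounds, and keep the best complete coloring. This approximates the chromatic number within $O(\log n)$ in polynomial time. By [18], there is a constant $c_0>0$ such that a polynomial-time approximation within $n^{c_0}$ implies $\mathrm P=\mathrm{NP}$. ∎

## V. An Example

We show that the full utilization constraint can be arbitrarily costly. Take two parallel edges with $\ell_1(x)=\ell_2(x)=x$ and unit demand. Let $\epsilon=\delta=1/8$, and let $\hat\mu$ be uniform on the disc of radius $\delta$ around $\hat\theta=(1,H)$, where $H\ge4$. As in [1], we use the ambiguity set $\mathcal A'=\mathrm{GB}_\epsilon\cap\mathcal M(\delta)$.

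In this instance, $\mathcal T(\epsilon,\delta)$ consists of the tolls for which the equilibrium at $\hat\theta$ places at least $\epsilon+\delta=1/4$ on each edge. The toll $(H-1,0)$ splits the demand equally, so the assumptions of [1] hold. Every $\tau\in\mathcal T(\epsilon,\delta)$ satisfies
$$
W'(\tau)\ge g(\hat\theta,\tau)\ge H/4.
$$

In contrast, the gradient of (7) at $q=(1,0)$ is $(25/8,H)$. Hence $q^\star=(1,0)$ and $\tau^\star=(1,0)$, and Cor. 1 gives
$$
W'(\tau^\star)\le V=17/8.
$$
The ratio between the two designs is at least $2H/17$, which is unbounded. The gain comes from allowing the slow edge to remain empty.

## VI. Conclusion and Future Work

For affine latencies, distributionally robust toll design over a Gelbrich ball reduces exactly to a convex program over flows, with no restriction on the network or on edge utilization. For polynomial latencies with nonnegative coefficients and the ambiguity set $\mathrm{GB}^+_\epsilon$, the same program yields a $\rho_d$-approximation. For $d\ge2$, this factor is optimal in general congestion games unless $\mathrm P=\mathrm{NP}$.

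Two questions remain open. The first is whether $\rho_d$ can be beaten efficiently on networks in which every edge may be tolled. By Thm. 3(a), this would require a stronger lower bound than $V$. The second is the complexity of the exact problem over Wasserstein balls, for which Cor. 1 gives only an additive guarantee.
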